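\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{\bf What is the best possible rule for ordinal peer grading?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordinal peer grading, every student ranks $k$ exam papers, and an aggregation rule merges these short rankings into one. Caragiannis, Krimpas, and Voudouris proved that, with perfect graders, Borda is optimal among the type-ordering rules, which see only the $k$ ranks of each paper. We remove the restriction on the rules. We define type-ordering rules of depth $r$ and show that, as $r$ grows, they approach the best performance of \emph{all} aggregation rules, at a rate that is independent of the number of students. This holds for every bundle size, every bivariate performance objective, and every distribution of papers to bundles, with perfect or Thurstone graders. For random bundles and perfect graders, we obtain an explicit, strictly increasing sequence of performance values that starts at Borda and converges to the optimum. We also prove that the optimal fraction of wrongly ordered pairs is $(c^*+o(1))/k^2$ for a constant $0.784<c^*\leq 1$, and that a simple counting rule attains $(1+o(1))/k^2$.
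\end{abstract}

\section{Introduction}\label{sec:intro}
An online course can have far more students than its staff can grade. In \emph{ordinal peer grading} \citep{RJ14,CKV15}, each student receives a bundle of $k$ exam papers and sorts it by quality, and each paper appears in $k$ bundles. An \emph{aggregation rule} then ranks all the papers. Since $k$ stays small while the class grows, the true ranking can be recovered only in part, and the choice of the rule determines how large that part is.

\citet{CKV15} showed that Borda recovers a $1-O(1/k)$ fraction of the pairwise relations when graders make no mistakes. In the work closest to ours, \citet{CKV16} introduced the \emph{type-ordering} rules, which place a paper according to the multiset of its $k$ ranks. They reduced the search for the best such rule to a feedback arc set problem. Their Theorem~3 states that, for perfect graders, Borda is optimal within this class for every $k$ and every bivariate performance objective. Their first open problem asks for a framework that selects optimal rules from broader classes.

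Two other lines of work indicate what to expect outside this class. \citet{MWR18} proved that, with $N$ independent noisy comparisons of $n$ items, the minimax fraction of inverted pairs has order $n/N$. Our bundles contain about $nk^2/2$ dependent comparisons, which suggests the order $1/k^2$. A rate, however, identifies neither the best rule for a given $k$ nor the leading constant. \citet{CM22} derived a belief propagation algorithm for rankings. On numerical evidence, they conjectured that the underlying cavity method is asymptotically exact on sparse random comparison graphs.

We solve the optimization problem of \citet{CKV16} over all aggregation rules. The \emph{depth-$r$ type} of a paper records the rankings of the bundles within $r$ steps of it. We prove that ordering these types comes within $\varepsilon$ of the best possible performance in large exams once $r=O(k^4\log k\,\log^2(1/\varepsilon))$. The competing rules may read the whole input and use unlimited computation, and the bundles may overlap arbitrarily. For random bundles and perfect graders, the theorem of \citet{CKV16} describes the first level of this hierarchy, and we show that every further level is strictly better than the previous one.

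We then determine how the optimum depends on $k$. For perfect graders, $k^2$ times the optimal error converges to a constant between $0.784$ and $1$. The upper bound is attained by a rule that needs no optimization: it divides the number of papers known to be better than a given paper by the number known to be worse. Such ratios have been used as a heuristic for average ranks in partial orders \citep{BSLC04}.

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:rules} defines the new rules and proves their optimality, and Section~\ref{sec:large} treats large bundles. We list open problems in Section~\ref{sec:open}. The two longer proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}
There are $n$ exam papers and $n$ bundles of size $k\geq 2$. Limits in $n$ are always taken with $k$ fixed.

\subsection{Distributing the exam papers}
The \emph{bundle graph} is the $k$-regular bipartite graph that joins each bundle to its papers. Two papers are \emph{adjacent} if they share a bundle, and distances between papers refer to this relation. A sequence of bundle graphs is \emph{locally tree-like} if, for every fixed radius, all but $o(n)$ papers have a cycle-free neighbourhood of that radius in the bundle graph. The random bundle graphs of \citet{CKV16} have this property in probability, since their expected number of cycles of each fixed length is bounded.

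\subsection{Modelling the grading task}
Each paper $v$ has a \emph{position} $x_v$. Positions are independent and uniform in $[0,1]$, and smaller is better, so the ground truth is a uniformly random ranking. A \emph{perfect grader} sorts her bundle by position. A \emph{Thurstone grader} sorts her bundle $b$ by the perceived scores
\[
\frac{\Phi^{-1}(x_v)+\kappa\,\zeta_{v,b}}{\sqrt{1+\kappa^2}}.
\]
Here $\Phi$ is the standard normal distribution function, the $\zeta_{v,b}$ are independent standard normal variables, and $\kappa\geq 0$ is a known noise level. Perfect grading is the case $\kappa=0$.

\subsection{Aggregation rules}
An aggregation rule is any map, possibly randomized, from the ranked bundles to a ranking of all papers. A \emph{bivariate performance objective} is a measurable function $f:[0,1]^2\to[0,1]$. The \emph{performance} of a rule is
\[
\binom n2^{-1}\sum_{u\neq v}\E\big[f(x_u,x_v)\,\one\{x_u<x_v\}\,\one\{u\text{ is placed ahead of }v\}\big].
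\]
For $f\equiv1$, one minus the performance is the \emph{error} of the rule.\footnote{The integrals of \citet{CKV16} differ from this normalization by a factor of $2$; their tables use ours. If $f$ is continuous almost everywhere, replacing positions by true ranks divided by $n$ changes the performance by $o(1)$.} We write $\OPT$ for the highest performance of any rule on the given bundle graph.

\section{Deep type-ordering rules and their theoretical analysis}\label{sec:rules}
Finishing second behind an outstanding paper is better evidence than finishing second behind a mediocre one. A rule that sees only ranks cannot use this, so we let types include information about the competitors.

The \emph{$r$-view} of a paper $v$ consists of all bundles that contain a paper at distance less than $r$ from $v$, together with their rankings. The \emph{depth-$r$ type} of $v$ is the isomorphism class of this view, rooted at $v$. The number of types is bounded in terms of $k$ and $r$. A \emph{depth-$r$ type-ordering rule} fixes a strict ordering $\succ$ of the types, sorts the papers accordingly, and breaks ties uniformly at random. For fixed $k$ and $r$, it runs in time $O(n)$. On cycle-free views, depth-$1$ types are exactly the types of \citet{CKV16}.

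\subsection{A framework for arbitrary depth}
Let $p_\sigma$ be the probability that a uniformly chosen paper has type $\sigma$, and let $\mu_\sigma$ be the conditional distribution of the root's position given a view of type $\sigma$. Following \citet{CKV16}, define the weights
\[
w(\sigma,\sigma')=\iint_{x<y}f(x,y)\,\mu_\sigma(\mathrm{d}x)\,\mu_{\sigma'}(\mathrm{d}y),\qquad W(\sigma,\sigma')=2p_\sigma p_{\sigma'}w(\sigma,\sigma').
\]
All but $O(n)$ pairs of papers are at distance more than $2r$. Such papers have disjoint, and therefore independent, views. Hence the performance of the rule $\succ$ is
\begin{equation}\label{eq:value}
\sum_{\sigma\succ\sigma'}W(\sigma,\sigma')+\frac12\sum_\sigma W(\sigma,\sigma)
\end{equation}
up to $O(1/n)$. In this section, hidden constants depend only on $k$ and $r$.

For locally tree-like bundle graphs, the weights converge to those of the infinite tree. We denote by $C_r$ the maximum of \eqref{eq:value} with these limiting weights. It is the value of a feedback arc set instance that does not depend on $n$.

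For perfect graders, the limiting weights are explicit. Let $L_v(x)$ be the probability that the part of the view below $v$ is ranked as observed, given $x_v=x$. Then $L_v=1$ at depth $r$. Otherwise,
\begin{equation}\label{eq:bp}
L_v(x)=\prod_b\int_{0<y_1<\dots<y_{j-1}<x<y_{j+1}<\dots<y_k<1}\ \prod_{i\neq j}L_{v_i}(y_i)\ud y_i ,
\end{equation}
where $b$ runs over the child bundles of $v$, the ranking of $b$ is $v_1,\dots,v_k$, and $v=v_j$. This is the bundle version of the belief propagation equations of \citet{CM22}. If $N(\sigma)$ ways of ranking the bundles of the view produce type $\sigma$, then $p_\sigma\mu_\sigma$ has the polynomial density $N(\sigma)L_{\mathrm{root}}(x)$.

\subsection{Deep type-ordering rules are optimal among all rules}
The key fact is that distant bundles say almost nothing about a pair of papers once the nearby bundles are known. This is not automatic, because the number of bundles at distance $r$ can grow exponentially with $r$. Let
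\[
\eta(k,r)=22\exp\left(-\frac{\sqrt r}{1000\,k^2\sqrt{\ln(20k^2)}}\right).
\]

\begin{lemma}\label{lem:local}
Consider any bundle graph with perfect or Thurstone graders, and two papers $u,v$. Let $Y$ denote all the rankings, and $Y'$ the rankings in the $r$-views of $u$ and $v$. For every measurable $g=g(x_u,x_v)$ with values in $[0,1]$,
\[
\E\big|\E[g\mid Y]-\E[g\mid Y']\big|\leq\eta(k,r).
\]
\end{lemma}

The proof is in Appendix~\ref{app:local}. Our first main result follows from it.

\begin{theorem}\label{thm:opt}
For every bundle graph, every bivariate performance objective, perfect or Thurstone graders, and every $r\geq1$, the depth-$r$ type-ordering rule that maximizes \eqref{eq:value} has performance at least
\[
\OPT-2\eta(k,r)-O(n^{-1/2}).
\]
For locally tree-like bundle graphs, and in particular for random ones, $\OPT$ converges to $C^*=\lim_{r\to\infty}C_r$, and $C_r\leq C^*\leq C_r+2\eta(k,r)$.
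\end{theorem}

\begin{proof}
Take any rule and let $g_{uv}=f(x_u,x_v)\one\{x_u<x_v\}$. The rule sees only $Y$, so we may replace $g_{uv}$ by $\E[g_{uv}\mid Y]$ in its performance. If $u$ and $v$ have disjoint views of types $\sigma_u$ and $\sigma_v$, then $\E[g_{uv}\mid Y']=w(\sigma_u,\sigma_v)$. By Lemma~\ref{lem:local}, the performance is at most
\begin{equation}\label{eq:max}
\E\Bigg[\max_{\text{rankings}}\binom n2^{-1}\sum_{u\text{ ahead of }v}w(\sigma_u,\sigma_v)\Bigg]+2\eta(k,r)+O(1/n).
\end{equation}

We claim that some maximizing ranking keeps the papers of each type consecutive. Split $w$ into its symmetric and antisymmetric parts. The first contributes the same amount to every ranking, and the second vanishes on pairs of equal type. So the papers of a fixed type contribute one term each, which depends only on where that paper stands among the papers of other types. Move them all next to the one with the largest term. This does not decrease the sum and does not split a type that is already consecutive. Treating the types one by one proves the claim.

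Up to $O(1/n)$, the maximum in \eqref{eq:max} is therefore the maximum of \eqref{eq:value} with the $p_\sigma$ replaced by the empirical frequencies of the types. Each frequency has mean $p_\sigma$ and variance $O(1/n)$, since disjoint views are independent. This proves the first statement. In the locally tree-like case, it gives $C_r\leq\liminf\OPT\leq\limsup\OPT\leq C_r+2\eta(k,r)$ for every $r$, and the second statement follows.
\end{proof}

\subsection{Every additional level helps perfect graders}
For perfect graders, $C_1$ is the performance of Borda \citep[Theorem~3]{CKV16}. We now show that deeper rules beat it for every $k$ and every nontrivial objective.

\begin{theorem}\label{thm:strict}
For perfect graders, every $k\geq2$, and every $f$ with $\iint_{x<y}f>0$, we have $C_1<C_2<C_3<\cdots$.
\end{theorem}

\begin{proof}
Let $\tau$ be the depth-$r$ type in which every paper at depth less than $r$ is first in all its child bundles. Let $\sigma$ and $\sigma'$ be its extensions to depth $r+1$ in which the papers at depth $r$ are, respectively, first and last in all their child bundles. Write $L$ and $L'$ for the corresponding functions \eqref{eq:bp}.

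At depth $r$, the ratio $L'/L$ is a positive power of $x/(1-x)$, so it is strictly increasing. Going up one level replaces it by a positive power of $\int_x^1L'\big/\int_x^1L$, which is again strictly increasing. At the root, this gives $\mu_\sigma(x)\mu_{\sigma'}(y)>\mu_{\sigma'}(x)\mu_\sigma(y)$ for $0<x<y<1$. Hence $W(\sigma,\sigma')>W(\sigma',\sigma)$.

Now refine an optimal depth-$r$ ordering by ordering the extensions of each type. Random tie-breaking earns the average of what any such order and its reverse earn, so every type can be refined without loss. For $\tau$, two orders that differ by an adjacent swap of $\sigma$ and $\sigma'$ earn different amounts. One of them differs from the average, and either it or its reverse is a strict improvement.
\end{proof}

In particular, no finite depth is exactly optimal, so the limit in Theorem~\ref{thm:opt} is necessary.

\section{The optimal error for large bundles}\label{sec:large}
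In this section, graders are perfect, $f\equiv1$, and the bundle graphs are locally tree-like. Let $e_k=1-C^*$ be the optimal limiting error.

We work on the infinite tree. The root has $k(k-1)$ children, and every other paper has $D=(k-1)^2$ children. We rescale positions to $\theta_v=Dx_v\in[0,D]$.

Given an observation about a random position, a \emph{score} is a real function of the observation and of private randomness. The \emph{risk} of the observation is the infimum, over scores, of the probability that two independent copies are sorted wrongly, with ties broken by a fair coin. Rounding shows that scores with finitely many values suffice.

By Theorem~\ref{thm:opt}, $e_k$ is the risk of the whole ranked tree as an observation about its root. Indeed, scores that read finitely many levels define aggregation rules, include all type-ordering rules, and approximate every finitely valued score in probability.

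\subsection{A simple rule that counts implied relations}
Let $N^-_v$ count $v$ and the papers that the rankings place ahead of $v$, directly or by transitivity. Define $N^+_v$ in the same way from the papers placed behind $v$. The \emph{ratio rule} sorts the papers by increasing $N^-_v/N^+_v$.

A monotone path with $r$ edges starts at $v$ with probability at most $2k^{2r}/(r+1)!$, so the limiting error of this rule can be computed on the tree. There, for a non-root paper $v$, we count only inside the subtree of $v$. The next lemma shows that $a_v=\ln N_v^-$ estimates $\theta_v$ to within $O(1)$. It is a version of the classical exponential limit law of the Yule process.

\begin{lemma}\label{lem:yule}
Condition on $\theta_v=\theta$.
\begin{enumerate}
\item[(i)] $\Pr[|a_v-\theta|\geq y]\leq5e^{-y}$ for all $y\geq0$.
\item[(ii)] If $\theta\to\infty$ and $D-\theta\to\infty$, then $(e^{-\theta}N_v^-,\,e^{\theta-D}N_v^+)$ converges in distribution to a pair of independent standard exponential variables.
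\end{enumerate}
\end{lemma}

\begin{proof}
First let $v$ have $D$ children. The expected number of paths with $j$ edges that lead down from $v$ through decreasing positions is $\theta^j/j!$, so $\E N^-_v=e^\theta$. Fix $\lambda>0$, and put $q=\exp(-\lambda e^{-\theta})$ and $\varphi(y)=\E[q^{N^-_v}\mid\theta_v=y]$. By independence of the children,
\[
\varphi(y)=q\,u(y)^D,\qquad u(y)=1-\frac1D\int_0^y(1-\varphi).
\]
Differentiating gives $\varphi'=-\varphi(1-\varphi)/u$, and therefore
\begin{equation}\label{eq:logit}
\frac{1-\varphi(\theta)}{\varphi(\theta)}=\frac{1-q}{q}\exp\left(\int_0^\theta\frac{\mathrm{d}y}{u(y)}\right).
\end{equation}
Since $u\leq1$, the right side is at least $\lambda$, so $\varphi(\theta)\leq1/(1+\lambda)$. Markov's inequality with $\lambda=e^y$ gives $\Pr[a_v\leq\theta-y]\leq e^{1-y}$. At the root, $N^-_v$ is stochastically larger and has mean at most $2e^\theta$. In both cases $\Pr[a_v\geq\theta+y]\leq2e^{-y}$, which proves (i).

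Next, $1-\varphi(y)\leq\lambda e^{y-\theta}$, so $1-u(y)\leq\lambda e^{y-\theta}/D$. The integral in \eqref{eq:logit} is thus $\theta+o(1)$, and $\varphi(\theta)\to1/(1+\lambda)$. The same holds for $N^+_v$, with $q'=\exp(-\lambda'e^{\theta-D})$. Each child contributes to only one of the two counts. So their joint generating function is $qq'(1-\alpha/D-\alpha'/D)^m$, where $m=(1+o(1))D$ is the number of children, $\alpha=\int_0^\theta(1-\varphi)\leq\lambda$, and $\alpha'\leq\lambda'$ is its analogue. This is asymptotic to $qe^{-\alpha}\cdot q'e^{-\alpha'}$, which tends to $1/((1+\lambda)(1+\lambda'))$.
\end{proof}

\begin{theorem}\label{thm:ratio}
The limiting error of the ratio rule is $(1+o(1))/k^2$ as $k\to\infty$.
\end{theorem}

\begin{proof}
The rule sorts by $\frac12(D+\ln N^-_v-\ln N^+_v)$. By Lemma~\ref{lem:yule}, this differs from $\theta_v$ by a variable with uniformly exponential tails. Away from the ends of $[0,D]$, that variable converges to $Z/2$, where $Z$ is standard logistic. Write the two positions as $Dx$ and $Dx+z$. Then $D$ times the error is the integral, over $x$ and $z$, of the probability of a wrong comparison, and this probability is $O(e^{-|z|/2})$. By dominated convergence, the limit is
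\[
2\int_0^\infty\Pr\left[\tfrac12(Z-Z')>z\right]\mathrm{d}z=\tfrac12\E|Z-Z'|=\int_\R F(1-F)=1.
\]
Here $Z'$ is an independent copy of $Z$, and the logistic distribution function $F$ satisfies $F(1-F)=F'$.
\end{proof}

\subsection{The leading constant}
Our second main result shows that the optimal error has a leading constant, and that the ratio rule is close to it.

\begin{theorem}\label{thm:const}
The limit $c^*=\lim_{k\to\infty}k^2e_k$ exists, and
\[
0.784<\left(\ln2+\frac{\pi^2}{12}-\frac{(\ln2)^2}{2}\right)^{-1}\leq c^*\leq1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:large}. It compares two runs of belief propagation on a Poisson tree. One starts from the estimates $a_v$, which a rule can compute. The other starts from the true positions, and its risk bounds the error of every rule from below. An integration by parts shows that both runs end with the same amount of uncertainty about pairwise relations, and this forces them to agree.

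Thus, for large bundles, no rule can remove more than $22\%$ of the mistakes of the ratio rule.

\section{Open problems and further research}\label{sec:open}
We do not know a closed form for $c^*$, or whether $c^*<1$. The depth that Theorem~\ref{thm:opt} requires is far too large for practice, and we expect that much smaller depths suffice for random bundles. It would also be interesting to know whether random bundles are the best design for each $k$.

Our proof of Lemma~\ref{lem:local} relies on convexity and does not cover Mallows graders, or graders specified only by a noise matrix. Which grading behaviours admit nearly optimal rules of bounded depth?

\begin{thebibliography}{99}\small
\bibitem[Aldous and Steele(2004)]{AS04} D.~Aldous and J.~M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}, Springer, 2004.
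\bibitem[van den Berg(1993)]{B93} J.~van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.}, 152, 1993.
\bibitem[Brascamp and Lieb(1976)]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Br\"uggemann et al.(2004)]{BSLC04} R.~Br\"uggemann, P.~B. S{\o}rensen, D.~Lerche, and L.~Carlsen. Estimation of averaged ranks by a local partial order model. \emph{J. Chem. Inf. Comput. Sci.}, 44, 2004.
\bibitem[Cantwell and Moore(2021)]{CM22} G.~T. Cantwell and C.~Moore. Belief propagation for permutations, rankings, and partial orders. arXiv:2110.00513, 2021.
\bibitem[Caragiannis et al.(2015)]{CKV15} I.~Caragiannis, G.~A. Krimpas, and A.~A. Voudouris. Aggregating partial rankings with applications to peer grading in massive online open courses. In \emph{AAMAS}, 2015. arXiv:1411.4619.
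\bibitem[Caragiannis et al.(2016)]{CKV16} I.~Caragiannis, G.~A. Krimpas, and A.~A. Voudouris. How effective can simple ordinal peer grading be? In \emph{EC}, 2016. Full version: arXiv:1602.07985.
\bibitem[Demko et al.(1984)]{DMS84} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem[Gosset and Huang(2016)]{GH16} D.~Gosset and Y.~Huang. Correlation length versus gap in frustration-free systems. \emph{Phys. Rev. Lett.}, 116, 2016.
\bibitem[Klartag and Ordentlich(2024)]{KO24} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem[Last and Penrose(2017)]{LP17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Lee et al.(2021)]{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
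\bibitem[Lyons and Zheng(1988)]{LZ88} T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem[Mao et al.(2018)]{MWR18} C.~Mao, J.~Weed, and P.~Rigollet. Minimax rates and efficient algorithms for noisy sorting. In \emph{ALT}, 2018. arXiv:1710.10388.
\bibitem[Mossel et al.(2016)]{MNS16} E.~Mossel, J.~Neeman, and A.~Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 26, 2016.
\bibitem[Raman and Joachims(2014)]{RJ14} K.~Raman and T.~Joachims. Methods for ordinal peer grading. In \emph{KDD}, 2014.
\bibitem[Sheffield(2005)]{S05} S.~Sheffield. Random surfaces. \emph{Ast\'erisque}, 304, 2005.
\end{thebibliography}

\appendix

\section{Formal analysis of distant bundles}\label{app:local}
We prove Lemma~\ref{lem:local}. We use two known results.
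\begin{itemize}
\item A standard Gaussian vector conditioned on an open convex set satisfies $\Var\psi\leq\E|\nabla\psi|^2$ for all locally Lipschitz $\psi$ \citep{BL76}.
\item If $X$ satisfies this inequality and $\xi$ is an independent standard Gaussian vector, then $\Var\E[g(X)\mid X+s\xi]\leq\Var g(X)/(1+s^2)$ for all square-integrable $g$ \citep[Theorem~1.1]{KO24}.
\end{itemize}
Several techniques below are also borrowed. The Markov chain is the proximal sampler of \citet{LST21}. The coupling swaps clusters as in \citet{B93} and \citet{S05}. The split into forward and backward noise follows \citet{LZ88}, and Chebyshev polynomials are used as in \citet{DMS84} and \citet{GH16}.

Put $d=k^2$, $\varepsilon=1/(20d)$, and $s=\varepsilon/\sqrt{512\,r\ln(20d)}$. For each paper $w$, collect $\Phi^{-1}(x_w)$ and its $k$ noise variables in a vector $X_w$. Then $X=(X_w)_w$ is standard Gaussian, and each perceived score of $w$ is a linear function of $X_w$ of unit norm. Up to null sets, the set of vectors $X$ that produce a given value of $Y$, or of $Y'$, is open and convex. We call it a \emph{cell}.

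An \emph{edge} is a pair of papers together with a bundle that contains both. Its \emph{gap} is the difference of their perceived scores in that bundle. Every paper lies on fewer than $d$ edges.

\paragraph{Two Markov chains.}
Start at $X^0=X$. Given $X^t$, let $Z^t=X^t+s\xi^t$ with fresh standard Gaussian noise. Then draw $X^{t+1}$ from the $Y$-cell of $X$, with density proportional to
\begin{equation}\label{eq:density}
\prod_w\exp\left(-\frac{|X^{t+1}_w|^2}{2}-\frac{|X^{t+1}_w-Z^t_w|^2}{2s^2}\right).
\end{equation}
This is the conditional distribution of $X^t$ given $Z^t$ and $Y$. Hence the sequence $X^0,Z^0,X^1,\dots,X^r$ has the same law as its reversal. In particular, the backward noises $\bar\xi^t=(Z^t-X^{t+1})/s$ are independent standard Gaussian vectors, and
\begin{equation}\label{eq:fb}
X^t-X^0=s\sum_{i<t}\xi^i-s\sum_{i<t}\bar\xi^i.
\end{equation}

The transition operator $P$ is self-adjoint, fixes the functions of $Y$, and satisfies $\langle\psi,P\psi\rangle=\E\big[\E[\psi(X)\mid Z^0,Y]^2\big]$. Apply the two quoted results in each cell. They show that the spectrum of $P$ on the orthogonal complement of the functions of $Y$ lies in $[0,1/(1+s^2)]$.

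Define $X'^t$, $Z'^t$, and $P'$ in the same way with $Y'$ in place of $Y$, again starting at $X$. All the statements above also hold for this chain.

\paragraph{The coupling.}
Both chains use the same noise $\xi^t$. We maintain decreasing sets $R_t$ of papers on which $X^t=X'^t$. Let $R_0$ consist of the papers at distance less than $r$ from $\{u,v\}$. Every edge that touches $R_0$ belongs to $Y'$, so its gap has the same prescribed sign in both chains.

At step $t$, draw candidates $\tilde X$ and $\tilde X'$ for the next states, independently given the past and $\xi^t$. At each endpoint of an edge of $Y'$, the perceived scores under $\tilde X$ and $\tilde X'$ span an interval. Call the edge \emph{open} if its two intervals intersect. Let $R_{t+1}$ be the union of those connected components of the open graph that are contained in $R_t$.

Consider the map that exchanges $\tilde X_w$ and $\tilde X'_w$ for all $w\in R_{t+1}$. It leaves the open edges unchanged, so it is an involution. It keeps both vectors in their cells, because an edge with exactly one endpoint in $R_{t+1}$ is not open, and all four combinations of its scores then give the same sign. It also preserves the product of the two densities \eqref{eq:density}, because $Z^t=Z'^t$ on $R_t$. So it preserves the joint law of the candidates. We may therefore set $X^{t+1}=\tilde X$, and let $X'^{t+1}$ equal $\tilde X$ on $R_{t+1}$ and $\tilde X'$ elsewhere.

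\paragraph{The coupling rarely fails.}
Suppose that $w\in R_t\setminus R_{t+1}$. Then an open path joins $w$ to a paper outside $R_t$. This path avoids $R_{t+1}$, so along it the candidates equal $X^{t+1}$ and $X'^{t+1}$. By induction, if $u$ or $v$ is missing from $R_r$, it is joined by such edges to a paper outside $R_0$. Hence there is a path with $r$ edges and distinct papers, starting at $u$ or $v$, with the following property: for each of its edges, the intervals spanned by $X^t$ and $X'^t$ intersect at some time $t\leq r$.

Fix one of the at most $2d^r$ possible paths, and let $\gamma_1,\dots,\gamma_r$ be its gaps under $X^0$. For a standard normal $\zeta$ and any real $b$, we have $\E e^{-(\zeta-b)^2/(2\varepsilon^2)}\leq\varepsilon$. Integrating out the papers from the last to the first gives
\[
\Pr\Big[\sum_i\gamma_i^2\leq\varepsilon^2r\Big]\leq e^{r/2}\varepsilon^r\leq(10d)^{-r}.
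\]

If the path has the stated property, $|\gamma_i|$ is at most the sum of the largest displacements of the two scores of the $i$-th edge. By \eqref{eq:fb}, $|\gamma_i|\leq4s\max_{j\leq8}M_{ij}$. Here $j$ specifies a chain, an endpoint (earlier or later on the path), and the forward or backward noise. Each $M_{ij}$ is the largest absolute value of a standard Gaussian random walk with $r$ steps. For fixed $j$, the $M_{ij}$ are independent, since they belong to distinct papers. By L\'evy's inequality, the tail of $M_{ij}$ is at most twice that of the absolute value of the walk's endpoint, so $\E\exp(M_{ij}^2/(4r))\leq2\sqrt2-1<2$.

If in addition $\sum_i\gamma_i^2>\varepsilon^2r$, then $\sum_iM_{ij}^2>\varepsilon^2r/(128s^2)$ for some $j$. This has probability at most
\[
8\cdot2^r\exp\left(-\frac{\varepsilon^2}{512s^2}\right)=8(10d)^{-r}.
\]
Summing over the paths, $\Pr[\{u,v\}\not\subseteq R_r]\leq18\cdot10^{-r}$. Consequently,
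\begin{equation}\label{eq:powers}
\E|P^tg-P'^tg|\leq18\cdot10^{-r}\qquad\text{for }0\leq t\leq r.
\end{equation}

\paragraph{Completing the proof.}
Let $T_r$ be the Chebyshev polynomial of degree $r$, and put $p(z)=T_r((1+s^2)z)/T_r(1+s^2)$. Then $p(1)=1$. Since $T_r(1+s^2)\geq\frac12(1+s)^r$, we have $|p|\leq2(1+s)^{-r}$ on $[0,1/(1+s^2)]$. By the spectral theorem, $p(P)g$ is within $2(1+s)^{-r}$ of $\E[g\mid Y]$ in $L^2$. The same holds for $p(P')g$ and $\E[g\mid Y']$.

The recurrence $T_{i+1}=2zT_i-T_{i-1}$ shows that the absolute values of the coefficients of $p$ sum to at most $((1+s^2)(1+\sqrt2))^r\leq5^r$. With \eqref{eq:powers}, we conclude that
\[
\E\big|\E[g\mid Y]-\E[g\mid Y']\big|\leq4(1+s)^{-r}+18\cdot2^{-r}\leq22e^{-sr/2}\leq\eta(k,r).
\]
This proves Lemma~\ref{lem:local}. \qed

\section{Formal analysis of large bundles}\label{app:large}
We prove Theorem~\ref{thm:const}. Passing to a Poisson tree follows the objective method of \citet{AS04}. Comparing noisy with exact information at the leaves is familiar from block models \citep{MNS16}. What makes the comparison work here is the identity in Lemma~\ref{lem:identity}.

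\subsection{The limit model}
A \emph{signal} is a random element $S$ of a Polish space on which $\R$ acts continuously by shifts. It comes with a continuous real \emph{estimate} $a$ such that $a(S+\theta)=a(S)+\theta$ and $e^{a(S)}$ is standard exponential. A paper at position $\theta\in\R$ emits $S+\theta$.

Given $S$, we define a new signal $\calT S$. Take a unit-rate Poisson process $(z_j)$ on $\R$ and independent copies $S_j$ of $S$. The signal $\calT S$ consists of the unordered collection of marked points $(S_j+z_j,\sgn z_j)$ and, as a separate coordinate, the estimate
\[
a=\ln\sum_{z_j<0}e^{a(S_j)+z_j}.
\]
The variable $e^a$ is standard exponential, because its Laplace transform is $\exp(-\int_0^\infty\frac{\lambda e^{-z}}{1+\lambda e^{-z}}\ud z)=1/(1+\lambda)$. Collections carry the vague topology. Its test functions are the bounded continuous functions that vanish when a point's estimate is outside some bounded interval.

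Let $\omega$ be standard exponential. The signal $A_0=\ln\omega$ shows only the estimate, and $B_0=(0,\ln\omega)$ shows the position as well. Put $A_t=\calT^tA_0$ and $B_t=\calT^tB_0$.

Write $S\preceq S'$ if $S$ can be generated from $S'$ by a randomized map that commutes with shifts and preserves the estimate. The operator $\calT$ preserves this order, and $A_0\preceq S\preceq B_0$ for every signal $S$. Hence
\begin{equation}\label{eq:chain}
A_t\preceq A_{t+1}\preceq B_{t+1}\preceq B_t .
\end{equation}

Give $\theta$ the Lebesgue measure as its prior. The event that the emitted estimate lies in $[0,1]$ has measure one, so restricting to it gives a probability space. On this space, $\theta$ is a uniform variable minus an independent copy of $\ln\omega$. Let $\mu_S$ be the random posterior of $\theta$ there. Three facts follow from the definitions.
\begin{itemize}
\item Shift-invariant functions of the position and the emitted signal have the same law on this space as they have given $\theta=0$.
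\item Without the restriction, the posterior is distributed as $\mu_S$ shifted by a Lebesgue-distributed amount.
\item If $S\preceq S'$, then $\mu_S=\E[\mu_{S'}\mid S]$.
\end{itemize}

The law of the unmarked points of $\calT S+\theta$ does not depend on $\theta$. Given these points, point $j$ is marked as better independently with probability $F_j(\theta)$, where $F_j$ is the distribution function of its posterior. Put $\ell_j=F_j$ for better points and $\ell_j=1-F_j$ for worse points.

Given $\theta=0$, the mean of $\sum_j(1-\ell_j(x))$ is at most $|x|+\E|U-U'|<\infty$, where $U$ and $U'$ are two samples from $\mu_S$. By monotonicity of the $\ell_j$, this sum converges locally uniformly in $x$, almost surely. So the marks range over a countable set, and Bayes' rule gives
\begin{equation}\label{eq:product}
\mu_{\calT S}(x)\ \propto\ \prod_j\ell_j(x).
\end{equation}

The density $\mu_{A_0}$ is log-concave. The density $\mu_{B_1}$ is uniform on an interval whose length is a sum of two independent standard exponentials. Distribution and survival functions of log-concave densities are log-concave. So, by \eqref{eq:product}, all $\mu_{A_t}$ and $\mu_{B_t}$ with $t\geq1$ are log-concave densities. By \eqref{eq:chain}, they satisfy
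\begin{equation}\label{eq:tight}
\E\sup_x\mu_S(x)\leq\E\sup_x\mu_{B_1}(x)=1,\qquad\E\int x^4\mu_S(x)\ud x=\E\theta^4<\infty .
\end{equation}

\subsection{Exact positions at the leaves do not help}
For densities $\nu$ and $\mu$, let $V\sim\nu$ and $U\sim\mu$ be independent, and let $G=G_{\nu,\mu}$ be the distribution function of $V-U$. Define
\[
\Psi(\nu,\mu)=\E\left[V\ln\frac{G(V-U)}{1-G(V-U)}\right].
\]
The logarithm is a standard logistic variable. Hence $\Psi$ is unchanged by shifting either argument, and $|\Psi(\nu,\mu)|\leq2\sqrt{\Var V}$. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. Integration by parts gives
\begin{equation}\label{eq:sym}
\Psi(\nu,\mu)+\Psi(\mu,\nu)=\int_0^1G^{-1}(p)\ln\frac p{1-p}\ud p=\int_\R h(G(z))\ud z .
\end{equation}

\begin{lemma}\label{lem:identity}
Let $S$ be $A_t$ or $B_t$ with $t\geq1$. If $\nu$ and $\mu$ are independent copies of $\mu_{\calT S}$ and $\mu_S$, then $\E\Psi(\nu,\mu)=1$.
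\end{lemma}

\begin{proof}
The density $\nu$ in \eqref{eq:product} is continuous and log-concave, and hence absolutely continuous. Let $m$ be its mean. Convergent series of monotone functions can be differentiated term by term almost everywhere. Applying this to the better and the worse points separately,
\[
1=-\int(x-m)\nu'(x)\ud x=-\int(x-m)\nu(x)\sum_j\frac{\ell_j'(x)}{\ell_j(x)}\ud x.
\]
If $\nu_j$ is the posterior with point $j$ deleted, then $\nu=\nu_j\ell_j/\int\nu_j\ell_j$. So the $j$-th term is $-\int(x-m)\nu_j\ell_j'\big/\int\nu_j\ell_j$.

We take expectations with the Mecke formula \citep[Chapter~4]{LP17}. It states that $\E\sum_{p\in\Pi}H(p,\Pi\setminus\{p\})=\int\E H(p,\Pi)\,\Lambda(\mathrm{d}p)$ for a Poisson process $\Pi$ with intensity $\Lambda$. Let $F_z$ be the distribution function of $\mu$ shifted by $z$, and let $m_\ell$ be the mean of the density proportional to $\nu\ell$. We obtain
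\[
1=-\E\int_\R\ \sum_{\ell\in\{F_z,1-F_z\}}\frac{\ell(\theta)}{\int\nu\ell}\int(x-m_\ell)\nu(x)\ell'(x)\ud x\ud z ,
\]
where terms with $\int\nu\ell=0$ are omitted. Since $\nu$ is the posterior of $\theta$, the fraction averages to one. The terms that contain $x$ then cancel between the two choices of $\ell$, leaving
\[
1=\E\int_\R G'(z)\big(m_+(z)-m_-(z)\big)\ud z .
\]
Here $m_+(z)$ and $m_-(z)$ are the means of $V$ given $V-U>z$ and given $V-U<z$, for fixed $\nu$ and $\mu$. By Fubini's theorem,
\[
\int G'm_+=-\E[V\ln(1-G(V-U))],\qquad\int G'm_-=-\E[V\ln G(V-U)].
\]
Their difference is $\Psi(\nu,\mu)$.

It remains to justify the exchanges of sums and integrals. The same computation with absolute values gives $\sum_\pm\E|V-m_\pm(V-U)|$. For fixed $\nu$ and $\mu$, the Cauchy--Schwarz inequality gives $|m_+(z)-\E V|\leq\sqrt{\Var V/(1-G(z))}$, and similarly for $m_-$. So this sum is at most $6\sqrt{\Var V}$, which has finite mean by \eqref{eq:tight}.
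\end{proof}

\begin{lemma}\label{lem:merge}
As $t\to\infty$, we have $\tau_t:=\E\|\mu_{A_t}-\mu_{B_t}\|_1\to0$. Moreover, $\E\int h(G_t)\to2$, where $G_t=G_{\mu,\mu'}$ for independent copies $\mu,\mu'$ of $\mu_{B_t}$.
\end{lemma}

\begin{proof}
Equip the log-concave densities with the metric $\int(1+x^2)|\nu-\mu|$. By Helly's selection theorem, those whose supremum and fourth moment are bounded by a constant form a compact set. The function $\Psi$ is continuous in this metric. Indeed, under a maximal coupling, $V$ converges in $L^2$. The logarithm converges in probability and has a fixed law, so it also converges in $L^2$.

By \eqref{eq:tight}, every subsequence has a further subsequence along which the four posteriors in \eqref{eq:chain} converge jointly in distribution. If $S\preceq S'$, then
\[
\E\|\mu_{S'}-\mu_S\|_2^2=\E\|\mu_{S'}\|_2^2-\E\|\mu_S\|_2^2 .
\]
The sequences $\E\|\mu_{A_t}\|_2^2$ and $\E\|\mu_{B_t}\|_2^2$ are thus monotone, and they are bounded by one. Hence the limit has the form $(\alpha,\alpha,\beta,\beta)$, with $\E[\beta\mid\alpha]=\alpha$.

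Let $(\alpha',\beta')$ be an independent copy of $(\alpha,\beta)$. The values of $\Psi$ are uniformly integrable by \eqref{eq:tight}, so Lemma~\ref{lem:identity} gives $\E\Psi(\alpha,\alpha')=\E\Psi(\beta,\beta')=1$. By \eqref{eq:sym},
\[
\E\int h(G_{\alpha,\alpha'})=\E\int h(G_{\beta,\beta'})=2 .
\]
But $G_{\alpha,\alpha'}=\E[G_{\beta,\beta'}\mid\alpha,\alpha']$, and $h$ is strictly concave. Hence $G_{\alpha,\alpha'}=G_{\beta,\beta'}$ almost surely.

At every frequency, the Fourier transforms therefore satisfy $|\hat\alpha|^2|\hat\alpha'|^2=|\hat\beta|^2|\hat\beta'|^2$. Taking expectations gives $\E|\hat\alpha|^2=\E|\hat\beta|^2$. Since $\hat\alpha=\E[\hat\beta\mid\alpha]$, it follows that $\alpha=\beta$ almost surely. Both claims hold along the chosen subsequence, and hence along the whole sequence.
\end{proof}

Let $c_M(S)$ be $M$ times the risk of $S+\theta$ when $\theta$ is uniform in $[0,M]$. An observer of $A_t$ can draw a substitute for $B_t$ from its conditional law under the Lebesgue prior. By shift invariance, the joint law of $\theta\in[0,M]$ and the substitute is within total variation distance $\tau_t/2$ of the true joint law. The risk involves two copies, so
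\begin{equation}\label{eq:AB}
c_M(A_t)\leq c_M(B_t)+M\tau_t .
\end{equation}

\subsection{Returning to finite bundles}

\begin{lemma}\label{lem:lower}
For all $M>0$ and $t\geq1$, we have $\liminf_{k\to\infty}De_k\geq c_M(B_t)$.
\end{lemma}

\begin{proof}
Cut $[0,D]$ into blocks of length $M$, and count only the mistakes on pairs from the same block. Then $e_k$ is at least $(M/D)^2$ times the sum, over the complete blocks, of the risk when the root is uniform in that block. Fix $R>M$ and a block at distance at least $R$ from both ends, and shift it to $[0,M]$.

Call a paper of depth at most $t$ \emph{inner} if it and all its ancestors have positions in $[-R,R]$. Call it \emph{hidden} if it is inner and has depth less than $t$. Reveal which papers are inner, and reveal the positions of all papers that are not hidden. This cannot increase the risk.

Now only comparisons between inner papers are informative, since every other paper that shares a bundle with a hidden one lies outside $[-R,R]$. The number of inner children of a hidden paper is binomial with mean $2R+o(1)$. With probability $1-O_R(1/k)$, they lie in different bundles. Hence the informative data, jointly with the root's position, converge in total variation, uniformly over the blocks. The limit is the depth-$t$ Poisson tree underlying $B_t$, pruned at all papers outside $[-R,R]$.

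It remains to let $R\to\infty$. The posterior is a sufficient statistic. So it is enough to show that, almost surely, pruning leaves the root's posterior unchanged for all large $R$.

In the unpruned tree, let $J_v$ be the support of the posterior of $v$ given its subtree. At a leaf, $J_v=\{\theta_v\}$. By \eqref{eq:product}, the left end of $J_v$ is the largest left end among the better children, and the right end is the smallest right end among the worse children. Following nearest children shows that each end is within a sum of $t$ standard exponentials of $\theta_v$. So almost surely only finitely many children $w$ have $J_w\cap J_v\neq\emptyset$.

In the pruned tree, the posterior is the product \eqref{eq:product} over the remaining children, restricted to $[-R,R]$. By induction, its support is $J_v\cap[-R,R]$. In both trees, a child with $J_w\cap J_v=\emptyset$ contributes the factor $1$ on $J_v$. Induction on the height, applied to the finitely many other children, completes the proof.
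\end{proof}

\begin{lemma}\label{lem:upper}
There is an absolute constant $K$ such that, for all $M\geq16$ and $t\geq1$,
\[
\limsup_{k\to\infty}De_k\leq\frac{M}{M-2\sqrt M}\,c_M(A_t)+\frac KM .
\]
\end{lemma}

\begin{proof}
Discard one bundle of the root, so that all papers have $D$ children. Let $A_0(v)=a_v$. Let $A_{i+1}(v)$ be the collection of the pairs $(A_i(w),\sgn(\theta_w-\theta_v))$ over the children $w$ of $v$, with estimate $a_v$. These objects can be computed from the rankings.

We claim that, given $\theta_v=\theta$ with $\theta\to\infty$ and $D-\theta\to\infty$, the object $A_i(v)-\theta$ converges in distribution to $A_i$. For $i=0$, this is Lemma~\ref{lem:yule}(ii). For the inductive step, the Laplace functional of the collection at a test function $\chi\geq0$ is
\[
\left(1-\frac1D\int_{-\theta}^{D-\theta}\E\Big[1-e^{-\chi(A_i(w)-\theta,\,\sgn z)}\ \Big|\ \theta_w=\theta+z\Big]\ud z\right)^D .
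\]
The integrand converges by induction, and it is $O(e^{-|z|})$ by Lemma~\ref{lem:yule}(i). So the collection converges to the required Poisson process.

For the estimate, note that $e^{a_v-\theta}=e^{-\theta}+\sum_{w\text{ better}}e^{a_w-\theta}$. By Lemma~\ref{lem:yule}(i), the terms with $a_w-\theta<-y$ have expected sum $O(e^{-y})$, and a term with $a_w-\theta>y$ occurs with probability $O(e^{-y})$. A continuous truncation of the sum is a continuous function of the collection. So the estimate converges jointly with the collection, which proves the claim.

Fix $\delta>0$. Choose a score for $A_t$ whose error under the uniform prior on $[0,M]$ is at most $(c_M(A_t)+\delta)/M$. We may take it to be finitely valued and almost surely continuous, since such functions are dense in probability among the finitely valued ones.

Partition $\R$ into blocks $I$ of length $M-2\sqrt M$, and let $I^+$ be $I$ extended by $\sqrt M$ on both sides. Our rule first sorts the papers by the block that contains $a_v$. Within a block $I$, it sorts by the chosen score of $A_t(v)$, after shifting $I^+$ to $[0,M]$.

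Consider two independent roots with positions $\theta,\theta'$ and estimates $a,a'$. Put $\Delta=|a-\theta|$ and $\Delta'=|a'-\theta'|$. There are three kinds of mistakes.
\begin{itemize}
\item \emph{Both estimates lie in a block $I$ and both positions lie in $I^+$.} By the claim, a block at distance at least $\sqrt D$ from the ends of $[0,D]$ contributes at most $M(c_M(A_t)+\delta+o(1))/D^2$, uniformly over such blocks. At most $D/(M-2\sqrt M)$ of them contribute. The blocks near the ends contribute $o(1/D)$ in total.
\item \emph{Both estimates lie in $I$, but some position is outside $I^+$.} By symmetry, assume $\Delta\geq\Delta'$. Then $\Delta\geq\sqrt M$ and $|\theta'-\theta|\leq M+2\Delta$. Since $\theta'$ is independent of $(\theta,\Delta)$, Lemma~\ref{lem:yule}(i) bounds the probability by $O(Me^{-\sqrt M}/D)$.
\item \emph{The estimates lie in different blocks.} By symmetry, assume $\theta<\theta'$ and $a'<b\leq a$ for a block boundary $b$. Then $\max(\Delta,\Delta')\geq\max(|\theta-b|,|\theta'-b|)$. Given the positions, this has probability at most $10e^{-(|\theta-b|+|\theta'-b|)/2}$. Integrating over the positions and summing over $b$ gives $O(1/(MD))$.
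\end{itemize}
Adding the three bounds and letting $\delta\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
By Theorem~\ref{thm:ratio}, $\limsup De_k\leq1$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} and inequality \eqref{eq:AB} give
\[
\limsup_{k\to\infty}De_k\leq\frac M{M-2\sqrt M}\Big(\liminf_{k\to\infty}De_k+M\tau_t\Big)+\frac KM .
\]
Let $t\to\infty$, using Lemma~\ref{lem:merge}, and then let $M\to\infty$. Since $D/k^2\to1$, the limit $c^*$ exists and is at most $1$.

For the lower bound, note that any decision about a pair errs with at least the smaller of the posterior probabilities of its two orders. Let $\mu,\mu'$ be independent copies of $\mu_{B_t}$, shifted by $Mx$ and $Mx+z$. Let $\pi_<$ and $\pi_>$ be the probabilities that samples from them both lie in $[0,M]$ and are in increasing or decreasing order. Then
\[
c_M(B_t)\geq\E\int_0^1\int_\R\min(\pi_<,\pi_>)\ud z\ud x .
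\]
Lemma~\ref{lem:lower} and Fatou's lemma, as $M\to\infty$, give $c^*\geq\E\int\min(G_t,1-G_t)$.

The density of $G_t$ is a convolution of log-concave densities, so $G_t$ is log-concave. With $Q=G_t^{-1}$, this means that $pQ'(p)$ is non-decreasing. The function $h(p)/p$ is non-increasing. By Chebyshev's integral inequality,
\[
\int_0^{1/2}h(p)Q'(p)\ud p\leq2\rho\int_0^{1/2}pQ'(p)\ud p,\qquad\rho=\int_0^{1/2}\frac{h(p)}p\ud p=\ln2+\frac{\pi^2}{12}-\frac{(\ln2)^2}2 .
\]
The same argument applies on $[1/2,1]$, with $1-G_t$ in place of $G_t$. Hence $\int h(G_t)\leq2\rho\int\min(G_t,1-G_t)$. By Lemma~\ref{lem:merge}, the expectation of the left side tends to $2$, and therefore $c^*\geq1/\rho>0.784$.
\end{proof}

\end{document}
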